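# When Familiarity Sets the Price: Initial Scores and the Minimax Cost of Black-Box Recollection

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory that misses the first Top-K list may still be recovered by further searches. Initial scores cannot predict whether RF-Mem's fixed query update will recover it. We show that they do determine, up to polylogarithmic factors, how many searches the best procedure needs in the worst case. The store is accessed only through exact Top-K searches over $n$ unit vectors. The target is $\delta$-separated from the other memories, and distinct scores are $\delta$-separated from each other and from $\pm1$. We define an explicit functional $\Psi$ of the score profile and retrieve the target in $\Psi\cdot\mathrm{polylog}(n/\delta)$ expected searches, for every corpus in every dimension. A matching lower bound holds from polylogarithmic dimension onward. It covers every profile when $K=1$, and larger $K$ when each occupied narrow score band holds at least $K$ distractors. The cost has a closed form with three regimes and can be polynomially larger or smaller than the target's rank. Under the same conditions, we characterize the cost of retrieving everything above a score threshold and obtain a nearly minimax score-only router.

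## 1 Introduction

A retriever that is deciding whether to search again needs to know what a missing memory would cost to recover. RF-Mem (Zhang et al., 2026) makes this decision from the mean and entropy of its initial scores. Anonymous (2027) shows that even the complete score profile cannot identify the value of RF-Mem's Recollection step. That paper also prices the missing information in one constructed family, but gives no such guarantee for arbitrary corpora.

Its barrier concerns one deterministic way of searching again. We keep the search interface and optimize over all ways of using it. The geometry remains hidden and adversarial. We ask how many searches are necessary and sufficient, given the scores.

**Contributions.** First, we determine this number up to polylogarithmic factors (Theorem 1). The upper bound needs only the separation conditions of Section 3, and its procedure uses no score other than the target's. The lower bound holds even for procedures that know every other embedding. It needs polylogarithmic dimension and, for $K>1$, a thickness condition on the profile.

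Second, we characterize in the same sense the cost of retrieving all isolated memories above a score threshold (Theorem 2). Comparing this cost with the loss from a miss gives a nearly minimax router.

Third, we identify what RF-Mem's update lacks. Queries in the span of the original query and the retrieved memories can miss an inexpensive target forever. Gaussian noise and beam splitting give centroid feedback a guarantee governed by softmax entropy (Theorem 3).

## 2 Related Literature

Centroid feedback goes back to Rocchio (1971). Anonymous (2027) solves an acquisition problem for individual Gram entries under a specified prior. We charge for searches and take the worst case over all geometries that have a given score profile.

Reconstruction of an entire hidden set from nearest-neighbor queries is studied by Prabhu & Woodruff (2024), Black & So (2026), and the preprint arXiv:2612.13902. That task needs at least $n/K$ searches. Our question concerns the sublinear costs that arise when a query and its scores are given. The closest problem we know is answering spatial range queries through nearest-neighbor searches (Bae et al., 2009). Bhattacharyya et al. (2023) show that a random direction separates a point from an $n$-vertex polytope with probability $n^{-\mathrm{poly}(1/\delta)}$ at relative distance $\delta$. Zharkov et al. (2026) study attention estimation through black-box search. To our knowledge, no earlier work characterizes retrieval cost by the score profile.

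Several tools are borrowed. Query perturbation appears in Panigrahy (2006). Our tilted Gaussian walk is the observation process of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Beam splitting and its second-moment analysis follow importance splitting and "go with the winners" (Kahn & Harris, 1951; Aldous & Vazirani, 1994). Our contributions are the splitting potential, the hard corpora, and the proof that their costs agree.

## 3 Search Model and Minimax Setup

Let $q,z_1,\dots,z_n\in\mathbb S^{d-1}$, $V_j=\langle q,z_j\rangle$, and $1\le K<n$. A *search* submits any nonzero $x$. It returns the indices and embeddings of the $K$ memories with largest $\langle x,z_j\rangle$, under a fixed tie order. As in published RF-Mem, each search covers the full corpus, so memories already seen are not excluded.

Fix $\delta\in(0,1)$ and put $\Lambda=\max\{\Lambda_0,\log(n/\delta)\}$, where $\Lambda_0$ is a large absolute constant. The letter $C$ denotes absolute constants.

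A memory is *isolated* if every other memory is at distance at least $\delta$ from it. The profile $V$ is *resolved* if all $|V_j|\le1-\delta$ and any two scores are equal or differ by at least $\delta$. Every corpus of distinct vectors other than $\pm q$ satisfies both conditions for some $\delta$.

For a target index $y$, the other memories are *distractors*. Define
$$N_y(V)=\inf_{\text{procedure}}\ \sup_{\text{corpus}}\ \mathbb E[\text{searches until }y\text{ is returned}].$$
The infimum is over randomized adaptive procedures given $q$, $V$, and $y$. The supremum is over all tie orders and all corpora in $\mathbb S^{d-1}$ with profile $V$ in which $y$ is isolated.

## 4 The Cost of One Missing Memory

Put $a=V_y$, $\rho_j=\operatorname{artanh}a-\operatorname{artanh}V_j$, and $\varphi(h)=\exp(-\max\{h,0\}^2/2)$. Define
$$G(t)=\inf_{\kappa\in\mathbb R}\sum_{j=1}^n\varphi(t\cosh\rho_j+\kappa\sinh\rho_j),$$
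$$\Psi_y(V)=\max\Big\{1,\ \sup_{t\ge0}e^{t^2/2}\min\{1,G(t)/K\}\Big\}.$$

To interpret this, perturb the query by Gaussian noise. Choose a cap that the target enters after a deviation of $t$ standard units. Memory $j$ then needs $t\cosh\rho_j+\kappa\sinh\rho_j$ units, where $\kappa$ is a free tilt. Thus $G(t)$ bounds the expected occupancy of the best such cap. Taking $\kappa=0$ gives $G(t)\le n\varphi(t)$, and hence $\Psi_y\le n/K$.

Set $\varepsilon=\Lambda^{-4}$ and partition the distractors into *shells*. The central shell has $\rho_j=0$. Every other shell has a fixed sign of $\rho_j$ and a fixed value of $\lfloor\varepsilon^{-1}\log|\sinh\rho_j|\rfloor$. The profile is *thick at $y$* if each nonempty shell has at least $K$ members. Every profile is thick when $K=1$.

Consider two distractors with $\rho_1<0<\rho_2$, in shells of sizes $Ke^{\ell_1}$ and $Ke^{\ell_2}$, where $\ell_i\ge0$. Put $u_i=e^{2\rho_i}$, $\tau=(1-u_1)/(u_2-u_1)$, and
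$$\mathcal E=\begin{cases}(1-\tau)\ell_1+\tau\ell_2,&\ell_1u_2\le\ell_2u_1,\\[2pt] (1-\tau)u_1\ell_1+\tau u_2\ell_2,&\ell_2u_2\le\ell_1u_1,\\[2pt] \big((1-\tau)\sqrt{u_1\ell_1}+\tau\sqrt{u_2\ell_2}\big)^2,&\text{otherwise.}\end{cases}\tag{1}$$
Let $n_0$ be the size of the central shell. Let $\mathcal E^\star$ be the maximum of $0$, $\log(n_0/K)$, and $\mathcal E$ over all such pairs.

**Theorem 1 (Minimax cost of a missing memory).** *Let $V$ be resolved.*

*i) In every dimension, $N_y(V)\le C\Lambda^7\Psi_y(V)$. One procedure, given only $q,a,K,n,\delta$, attains this bound for all profiles.*

*ii) If $V$ is thick at $y$ and $d\ge\Lambda^3+3$, then $N_y(V)\ge\Psi_y(V)/(C\Lambda^{18})$, even for procedures given every distractor embedding. Moreover,*
$$\log N_y(V)=\log\Psi_y(V)+O(\log\Lambda)=\mathcal E^\star+O(\log\Lambda).$$

At most two score bands therefore set the price. In the last regime of (1), the hardest corpus spreads these bands in unrelated directions. In the first two regimes, it organizes one band into clusters around the other.

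Some condition is needed for $K>1$, because $K-1$ higher-scoring memories cannot hide a target. For an arbitrary resolved profile, let $V^\circ$ omit the shells with fewer than $K$ members, which together hold at most $C\Lambda^5K$ memories. The proof of ii) still applies with $\Psi_y(V^\circ)$. Searches of width $C\Lambda^5K$ attain i) with that same value, by discarding the omitted memories. So the characterization extends to all resolved profiles if polylogarithmic slack is also allowed in $K$.

Substitution in (1) shows that rank does not determine cost.

**Corollary 1.** *Under the assumptions of Theorem 1 ii), the following hold up to factors $\Lambda^{O(1)}$.*

*i) Suppose $K$ distractors have score $s$ and all others have score $b$, with $b<a<s$. The target has rank $K+1$ and costs*
$$(n/K)^{\frac{(s-a)(1+b)}{(s-b)(1+a)}}.$$

*ii) Suppose $a=0$ and the distractors are divided equally between scores $s>0$ and $-s$. The target has median rank and costs $(n/K)^{1-s^2}$.*

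As $s\to1$, the first exponent becomes the spherical locality-sensitive hashing exponent of Andoni et al. (2015), which arises there in a different model.

## 5 Complete Recollection and Routing

A router usually does not know which memory is relevant. Fix a threshold, and suppose the set $T$ of memories scoring at least that threshold is nonempty. Put
$$\Xi=\frac{|T|}{K}+\max_{y\in T}\Psi_y(V).$$

**Theorem 2 (Minimax cost of everything above a threshold).** *Let $V$ be resolved. A procedure given the scores in $T$ returns all isolated members of $T$ in at most $\Lambda^{C}\Xi$ expected searches, for every corpus in every dimension. If $d\ge\Lambda^3+3$ and $V$ is thick at some $y\in T$ maximizing $\Psi_y$, then every procedure needs at least $\Lambda^{-C}\Xi$ expected searches on some corpus with profile $V$.*

**Corollary 2 (A nearly minimax score-only router).** *Assume all conditions of Theorem 2. Let the relevant memory be an unknown isolated member of $T$. A policy making $Q$ searches has loss*
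$$\mathbf 1\{\text{the relevant memory is never returned}\}+cQ,\qquad \delta/n\le c\le1.$$
*The minimax risk is $\min\{1,c\,\Xi\}$ up to factors $\Lambda^{C}$. This order is attained by running a truncated version of the procedure in Theorem 2 when $c\,\Xi<1$, and making no search otherwise.*

This is consistent with the barrier of Anonymous (2027). Scores do not reveal whether a particular update succeeds on a particular corpus. They do reveal what it costs to guarantee success.

## 6 What Entropy Can Certify

**Proposition 1 (Feedback without new directions can fail).** *For $d\ge3$, every $K$, and $-1<b<a<s<1$, there is a corpus of $4K+1$ memories with scores in $\{b,a,s\}$ and the following property. Its unique memory with score $a$ is never returned by a procedure whose searches lie in the span of $q$ and previously returned memories.*

RF-Mem with retrieval widths at most $K$ belongs to this class. Here $\Psi_y\le5$, so the target is inexpensive.

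A small change to centroid feedback removes the obstruction. Use the schedule
$$s_0=0,\qquad \Delta_i=\max\{1/4,\ s_i/(20\Lambda)\},\qquad s_{i+1}=s_i+\Delta_i.\tag{2}$$
Let $L\le C\Lambda^2$ be the first index with $s_L\ge100\Lambda/\delta^2$. Write $g(x)$ for the centroid of the memories returned by $x$.

Start with one beam at $\lambda q$. At step $i<L$, a beam at $x$ searches with
$$x'=x+\Delta_i\,g(x)+\sqrt{\Delta_i}\,Z,\qquad Z\sim\mathcal N(0,I).$$
It is replaced by $\lfloor r\rfloor$ or $\lceil r\rceil$ beams at $x'$, with mean number
$$r=\exp\Big(\langle x',g(x')-g(x)\rangle-\tfrac12\Delta_i\big(1-\|g(x)\|^2\big)\Big).$$
Thus a beam multiplies when searching again improves its mean score enough. Repeat the whole process independently.

**Theorem 3 (Entropy bound for noisy centroid feedback).** *Let $\lambda>0$ and $P_\lambda(j)=e^{\lambda V_j}/\sum_ke^{\lambda V_k}$. In every corpus, each isolated memory $y$ with $P_\lambda(y)\ge1/n$ is returned within*
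$$1+\frac{C\Lambda^4}{K\,P_\lambda(y)}$$
*expected searches. If $V_y$ is at least the mean score under $P_\lambda$, this bound applies and is at most $1+C\Lambda^4e^{H(P_\lambda)}/K$.*

This procedure needs no target score and no resolution assumption. The entropy is taken over the complete profile, whereas RF-Mem uses only the Top-K scores.

## 7 Discussion

Under the stated conditions, the worst-case cost of searching again is an explicit function of the initial scores. Hidden geometry can defeat a fixed update, but it cannot push the cost of our randomized procedure above that function by more than polylogarithmic factors.

The model assumes exact search, arbitrary query vectors, and a fixed width. Exclusion filters, access by index, and caches built from the target lie outside it. Success means appearing in some returned list, so selecting a final answer from those lists is a separate task. The logarithmic exponents are not optimized, and we make no latency claim. Approximate search and the exact cost of profiles that are not thick remain open.

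## References

Aldous, D. and Vazirani, U. "Go with the winners" algorithms. *FOCS*, 1994.

Andoni, A., Indyk, P., Laarhoven, T., Razenshteyn, I., and Schmidt, L. Practical and optimal LSH for angular distance. *NeurIPS*, 2015.

Anonymous. When familiarity is not enough: Geometry and regret in dual-process memory routing. Under review at ICLR, 2027.

Bae, W. D., Alkobaisi, S., Kim, S. H., Narayanappa, S., and Shahabi, C. Web data retrieval: Solving spatial range queries using k-nearest neighbor searches. *GeoInformatica*, 2009.

Bhattacharyya, C., Kannan, R., and Kumar, A. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

Black, H. and So, G. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

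Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

Kahn, H. and Harris, T. E. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 1951.

Panigrahy, R. Entropy based nearest neighbor search in high dimensions. *SODA*, 2006.

Prabhu, M. and Woodruff, D. Learning multiple secrets in Mastermind. arXiv:2409.06453, 2024.

*Quasipolynomial set reconstruction from nearest-neighbor queries.* arXiv:2612.13902, 2026.

Rocchio, J. J. Relevance feedback in information retrieval. In *The SMART Retrieval System*, 1971.

Zhang, Y. et al. Evoking user memory: Personalizing LLM via recollection-familiarity adaptive retrieval. *ICLR*, 2026.

Zharkov, S., Singal, K., Padaki, A., and Andoni, A. Attention via black-box vector search. arXiv:2610.10135, 2026.

## A Lemmas

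For a resolved profile, write $z_j=V_jq+\sqrt{1-V_j^2}\,\hat z_j$, with $\hat z_j\perp q$ a unit vector. Let $\bar\Phi$ be the standard normal tail. We use the standard estimates $\bar\Phi(h)\asymp\varphi(h)/(1+\max\{h,0\})$ and $\bar\Phi(t+h)\le e^{-h^2/2}\bar\Phi(t)$ for $t,h\ge0$.

**Lemma 1 (Searches as caps).** *For $\theta\perp q$ and $v,\kappa\in\mathbb R$, put*
$$x=\theta+\frac{va+\kappa}{\sqrt{1-a^2}}\,q,\qquad \vartheta=\frac{v+\kappa a}{\sqrt{1-a^2}}.$$
*Then $\langle\theta,\hat z_j\rangle-v\cosh\rho_j-\kappa\sinh\rho_j$ has the same sign as $\langle x,z_j\rangle-\vartheta$. Every pair $(x,\vartheta)$ arises in this way.*

*Proof.* Multiply by $\sqrt{1-V_j^2}$ and substitute
$$(\cosh\rho_j,\ \sinh\rho_j)=\frac{(1-aV_j,\ a-V_j)}{\sqrt{(1-a^2)(1-V_j^2)}}.$$
The map $(v,\kappa)\mapsto(va+\kappa,v+\kappa a)$ is invertible because $|a|<1$. □

Define the cap
$$\mathcal C(v,\kappa)=\{j:\langle\theta,\hat z_j\rangle\ge v\cosh\rho_j+\kappa\sinh\rho_j\}.$$
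One search either returns $K$ members of this cap, in which case we call it *full*, or returns all of its members. The formula in the proof also gives $|\sinh\rho_j|\in\{0\}\cup[\delta,2/\delta]$. Hence there are at most $C\Lambda^5$ nonempty shells.

The next lemmas use schedule (2). For a unit vector $\nu$, the *tilted walk* is $\Theta_i=s_i\nu+W(s_i)$, where $W$ is standard Brownian motion.

**Lemma 2 (Typical walks).** *Fix unit vectors $\nu,\nu_1,\dots,\nu_n$. With probability at least $1/2$, for all $i\le L$ and all $j$,*
$$|\langle\Theta_i,\nu\rangle-s_i|\le2\sqrt{\Lambda s_i},\qquad \langle\Theta_i,\nu_j-\nu\rangle\le2\Lambda,$$
$$\langle\Theta_i,\nu_j-\nu\rangle\ge-\Lambda\ \Longrightarrow\ s_i\|\nu_j-\nu\|^2\le20\Lambda.$$

*Proof.* Consider the projections of $W(s_i)$ on $\pm\nu$ and on each $\nu_j-\nu$. All are at most $2\sqrt\Lambda$ standard deviations, except with probability $(n+2)Le^{-2\Lambda}\le1/2$. With $r=\sqrt{s_i}\|\nu_j-\nu\|$, this gives $\langle\Theta_i,\nu_j-\nu\rangle\le2\sqrt\Lambda\,r-r^2/2$. The right side is at most $2\Lambda$, and it is below $-\Lambda$ when $r^2>20\Lambda$. □

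A *splitting process* is specified by measurable potentials $F_i>0$ with $F_0(0)=1$, and drifts $g_i$ of norm at most one. Stage $0$ has one beam at $0$. A stage-$i$ beam at $\theta$, with $i<L$, proposes $\theta'\sim\mathcal N(\theta+\Delta_ig,\Delta_iI)$, where $g=g_i(\theta)$. It leaves $\lfloor r\rfloor$ or $\lceil r\rceil$ independent stage-$(i+1)$ beams at $\theta'$, with mean number
$$r=\frac{F_{i+1}(\theta')}{F_i(\theta)}\exp\Big(-\langle\theta'-\theta,g\rangle+\tfrac12\Delta_i\|g\|^2\Big).$$

**Lemma 3 (Splitting).** *i) The expected number of stage-$i$ beams is $\mathbb EF_i(W(s_i))$.*

*ii) Fix a unit vector $\nu$, a number $U\ge1$, and sets $\mathcal H_1,\dots,\mathcal H_L$. Call $\theta$ safe at stage $i$ if*
$$e^{\langle\theta,\nu\rangle-s_i/2}\le UF_i(\theta),\qquad s_i\|\nu-g_i(\theta)\|^2\le20\Lambda.$$
*Suppose that, with probability at least $1/2$, the tilted walk has $\Theta_k\in\mathcal H_k$ for some $k$ and is safe at every stage before $k$. Then, with probability at least $1/(4eUL)$, some proposal for some stage $k$ lies in $\mathcal H_k$.*

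*Proof.* The exponential factor in $r$ cancels the density of the proposal relative to a Brownian step. By induction, the mean measure of stage-$i$ beams has density $F_i$ relative to the law of $W(s_i)$. This proves i).

For ii), put $\omega_i(\theta)=e^{\langle\theta,\nu\rangle-s_i/2}/F_i(\theta)$. Direct substitution gives
$$r\,\omega_{i+1}(\theta')=\omega_i(\theta)\,\zeta,\tag{3}$$
where $\zeta$ is the density of a tilted step relative to the proposal. We have $\mathbb E\zeta=1$. At a safe point, (2) gives $\mathbb E\zeta^2=e^{\Delta_i\|\nu-g\|^2}\le e$.

Assign each stage-$i$ beam a value $X_i$. It is zero if $i=L$ or the beam is unsafe. Otherwise it is $r\omega_{i+1}(\theta')$ if $\theta'\in\mathcal H_{i+1}$, and the sum of the offspring's values if not.

Backward induction with (3) shows that $\mathbb EX_i$ equals $\omega_i(\theta)$ times the probability that the tilted walk, continued from $\theta$, reaches some $\mathcal H_k$ safely. In particular, $\mathbb EX_i\le\omega_i$ and $\mathbb EX_0\ge1/2$.

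We claim that $\mathbb EX_i^2\le eU(L-i)\omega_i$. Only safe beams with $i<L$ need checking. The offspring count $k$ has variance at most $r$, so $\mathbb E[k(k-1)\mid\theta']\le r^2$. Whether or not $\theta'\in\mathcal H_{i+1}$, the inductive hypothesis gives
$$\mathbb E[X_i^2\mid\theta']\le(r\omega_{i+1})^2+eU(L-i-1)\,r\omega_{i+1}.$$
Average using (3) and $\omega_i\le U$ to prove the claim. Finally, $\mathbb P(X_0>0)\ge(\mathbb EX_0)^2/\mathbb EX_0^2\ge1/(4eUL)$. □

**Lemma 4 (Spherical codes).** *Let $D=\lceil\Lambda^3\rceil$, $k\in\{D-1,D\}$, $0\le\ell\le\Lambda$, and $b=\sqrt{2\ell}$. There are $\lceil\Lambda^6e^\ell\rceil$ unit vectors $w_i\in\mathbb R^k$, called an $\ell$-code, with the following property. For every unit $\nu$, the numbers $\eta_i=\sqrt k\langle\nu,w_i\rangle$ satisfy*
$$\eta_i\in[b,b+1]\ \text{ for some }i,\qquad \sum_i\min\{1,e^{b(\eta_i-b)}\}\le10\Lambda^6.$$

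*Proof.* For uniform $w$, the variable $\eta=\sqrt k\langle\nu,w\rangle$ satisfies the standard bound
$$\mathbb Ee^{\beta\eta}\le e^{\beta^2/2},\qquad\text{hence}\qquad \mathbb P(\eta\ge h)\le\varphi(h).\tag{4}$$
Its density is proportional to $(1-\eta^2/k)^{(k-3)/2}$, and is at least $e^{-\eta^2/2}/C$ on $|\eta|\le2\sqrt\Lambda$.

Draw the $w_i$ independently and fix $\nu$. The probability that no $\eta_i$ lies in $[b+1/\Lambda,b+2/\Lambda]$ is at most $e^{-\Lambda^5/C}$. The summands in the statement lie in $[0,1]$ and have mean at most $e^{-\ell}$ by (4). Their sum therefore exceeds $5\Lambda^6$ with probability at most $e^{2(e-1)\Lambda^6-5\Lambda^6}$.

Take a union bound over a $\Lambda^{-3}$-net, which has size $e^{O(\Lambda^3\log\Lambda)}$. Passing from the net to any $\nu$ changes each $\eta_i$ by at most $1/\Lambda$, and each summand by a factor at most two. □

**Lemma 5 (The pair exponent).** *Put $\beta_1=(1-\tau)\sqrt{u_1}$ and $\beta_2=\tau\sqrt{u_2}$. Then*
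$$\mathcal E=\max_{\gamma\ge0}\Big[\big(\beta_1\sqrt{\ell_1+\gamma}+\beta_2\sqrt{\ell_2+\gamma}\big)^2-\gamma\Big].$$
*Lowering each $\ell_i$ by at most $r$, while keeping it nonnegative, lowers $\mathcal E$ by at most $r$.*

*Proof.* Since $(1-\tau)u_1+\tau u_2=1$, Cauchy–Schwarz bounds the bracket by each of the first two expressions in (1). Equality holds when $(\ell_1+\gamma)/(\ell_2+\gamma)$ equals $u_1/u_2$ or $u_2/u_1$, respectively, or when both terms vanish. The first two conditions in (1) say that this happens for some $\gamma\ge0$.

In the remaining case, that ratio $\chi$ stays between $u_1/u_2$ and $u_2/u_1$. The derivative of the bracket is
$$\beta_1^2+\beta_2^2+\beta_1\beta_2(\chi^{1/2}+\chi^{-1/2})-1\le\beta_1^2+\beta_2^2+\tau(1-\tau)(u_1+u_2)-1=0.$$
So the maximum is at $\gamma=0$. The last assertion follows by replacing $\gamma$ with $\gamma+r$. □

## B Proofs

### B.1 Proof for Theorem 1 i)

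We run a splitting process in $q^\perp$. Fix a proposal $\theta$ at stage $i\ge1$ and write $s=s_i$.

**Testing a level.** For an integer $v\ge1$, put $\kappa_*=\lceil(v+\sqrt{2s\Lambda})/\delta\rceil$. Bisect over the integers $|\kappa|\le\kappa_*$, starting at $0$ and searching the cap $\mathcal C(v,\kappa)$.

- If the cap is not full, stop and declare $v$ *open*.
- If it is full and at least half of the returned memories have $\rho_j\le0$, label $\kappa$ *high* and continue below $\kappa$.
- Otherwise label $\kappa$ *low* and continue above $\kappa$.

If every searched cap is full, declare $v$ *blocked*.

**Potential and drift.** Put $v_*=\lceil s+2\sqrt{\Lambda s}\rceil$. Treat $0$ as blocked and $v_*+1$ as open. A second bisection finds $v\in\{0,\dots,v_*\}$ with $v$ blocked and $v+1$ open. This needs no monotonicity in $v$. Set
$$F_i(\theta)=e^{v+2-s/2}.$$
If $v\ge1$, let $g_i(\theta)=\hat z_j$, where $j$ is the first memory returned from $\mathcal C(v,0)$. If $v=0$, and at stage $0$, use drift zero. Each proposal costs at most $C\Lambda^2$ searches.

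**Blocked levels are rare.** Let $\theta=W(s)$, $v\ge1$, and $t=(v-1)/\sqrt s$. We show that
$$\mathbb P(v\text{ is blocked})\le C\sqrt\Lambda\,\Psi_y\,\bar\Phi(t).\tag{5}$$

Memories with $\rho_j\le0$ remain in the cap as $\kappa$ increases. Those with $\rho_j>0$ remain as $\kappa$ decreases. If bisection ends between a low and a high label, it follows that
$$|\mathcal C(v,\kappa)|\ge K/2\quad\text{for every integer }\kappa.\tag{6}$$
Otherwise $\kappa_*$ is low or $-\kappa_*$ is high. Then either $K/2$ memories with $\rho_j=0$ lie in the cap, which gives (6), or some $\langle\theta,\hat z_j\rangle\ge\kappa_*\delta$. The latter event has probability at most $n\bar\Phi(t+\sqrt{2\Lambda})\le\bar\Phi(t)$.

It remains to bound the probability of (6). Choose a real $\kappa_0$ such that the numbers $h_j=t\cosh\rho_j+\kappa_0\sinh\rho_j$ satisfy
$$\sum_j\varphi(h_j)\le\min\{2G(t),\ n\varphi(t)\}.$$
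Let $\kappa$ be the integer nearest to $\sqrt s\kappa_0$. Since $|\sinh|\le\cosh$, we have $\mathcal C(v,\kappa)\subseteq\mathcal C(v-1,\sqrt s\kappa_0)$. Markov's inequality bounds the probability of (6) by $(2/K)\sum_j\bar\Phi(h_j)$.

The inequality $\varphi(h_j)\le n\varphi(t)$ gives $t\le\max\{h_j,0\}+\sqrt{2\Lambda}$. Therefore
$$\bar\Phi(h_j)/\bar\Phi(t)\le C\sqrt\Lambda\,\varphi(h_j)/\varphi(t).$$
This proves (5) when $G(t)\le K$. When $G(t)>K$, we have $t\le\sqrt{2\Lambda}$ and $\Psi_y\ge e^{t^2/2}$, so the right side of (5) is at least one.

For a standard normal $Z$, summing a geometric series gives
$$\sum_{v\ge1}e^{v-s/2}\,\mathbb P(\sqrt sZ\ge v-1)\le C\,\mathbb Ee^{\sqrt sZ-s/2}=C.$$
By (5) and Lemma 3 i), each stage has at most $C\sqrt\Lambda\,\Psi_y$ beams in expectation.

**The target is reached.** For reuse in B.3, we rely only on the following property, which holds here because $\rho_y=0$:

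(★) $|\rho_y|\le s^{-1/2}$, and each searched cap $\mathcal C(v,\kappa)$ contains $y$ whenever $\langle\theta,\hat z_y\rangle\ge v+1$.

Take $\nu=\hat z_y$, $\nu_j=\hat z_j$, and $U=1$. Let $\mathcal H_i$ consist of the proposals whose searches return $y$. The origin is safe at stage $0$. Consider a walk satisfying Lemma 2 and a stage $i\ge1$ with $\Theta_i\notin\mathcal H_i$.

We have $\langle\Theta_i,\nu\rangle<v+2$. If $v<v_*$, this follows from (★), because a cap at level $v+1$ was returned entirely. If $v=v_*$, it follows from Lemma 2. This is the first safety condition.

If $s>20\Lambda$, Lemma 2 then gives $v\ge s/2$. So zero drift occurs only when $s\le20\Lambda$, where it satisfies the second safety condition. For $v\ge1$, the drift memory $j$ has
$$\langle\Theta_i,\hat z_j\rangle\ge v\cosh\rho_j\ge v>\langle\Theta_i,\nu\rangle-2.$$
Lemma 2 gives $s\|\hat z_j-\nu\|^2\le20\Lambda$. Hence $\Theta_i$ is safe.

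Suppose this happens at $i=L$. Then
$$\tfrac12v\rho_j^2\le v(\cosh\rho_j-1)\le2\Lambda+2.$$
Since $v\ge s_L/2$, we get $|\rho_j|\le0.3\,\delta$. Also $|\rho_y|\le0.1\,\delta$. Thus $|V_j-V_y|<\delta$, and resolution forces $V_j=V_y$. It follows that $\|z_j-z_y\|\le\|\hat z_j-\nu\|<\delta$. Isolation gives $j=y$, contradicting $\Theta_L\notin\mathcal H_L$.

By Lemma 3 ii), one run returns $y$ with probability at least $1/(4eL)$. Its expected cost is at most $CL\Lambda^{5/2}\Psi_y$. Repeat independent runs. Wald's identity bounds the expected cost through the first success by $C\Lambda^7\Psi_y$. □

### B.2 Proof for Theorem 1 ii)

**Two shells control the functional.** We first show that
$$\Psi_y\le C\Lambda^5e^{\mathcal E^\star}.\tag{7}$$
Fix $t\ge0$ and write $h_j=t\cosh\rho_j+\kappa\sinh\rho_j$. If the $\rho_j$ do not take both signs, then $G(t)=(n_0+1)\varphi(t)$, which suffices.

Otherwise, by continuity, choose $\kappa$ so that the sums of $\varphi(h_j)$ over $\rho_j<0$ and over $\rho_j>0$ have a common value $S$. Let $J\le C\Lambda^5$ be the number of shells, and define $\gamma\ge0$ by $e^{-\gamma}=\min\{1,S/(JK)\}$. Then
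$$e^{t^2/2}\min\{1,G(t)/K\}\le(n_0+1)/K+2Je^{t^2/2-\gamma}.$$

On each side, some shell contributes at least $S/J$. Its member with the smallest $h_i$ satisfies $e^{\ell_i}\varphi(h_i)\ge e^{-\gamma}$, so $h_i\le\sqrt{2(\ell_i+\gamma)}$.

The function $e^\rho(t\cosh\rho+\kappa\sinh\rho)$ is affine in $u=e^{2\rho}$ and equals $t$ at $u=1$. Hence $t=\beta_1h_1+\beta_2h_2$. Lemma 5 gives $t^2/2-\gamma\le\mathcal E^\star$, proving (7).

**Reduction to a single search.** We will fix the distractors and randomize the target so that each fixed search returns it with probability at most
$$p\le C\Lambda^{13}e^{-\mathcal E^\star}.\tag{8}$$
Until the target is returned, the answers depend only on the distractors. Conditional on the procedure's randomness, its searches up to that time follow a fixed sequence. The first $k$ searches therefore succeed with probability at most $kp$, and the expected cost is at least $1/(4p)$. Together with (7) and part i), this proves both claims.

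Put the target last in the tie order. A search returns it only if its inner product strictly exceeds the $K$th largest among the distractors. Set $\xi_j=e^{\rho_j}\hat z_j$. By Lemma 1, the target must lie in a region
$$\{\xi:\langle\theta,\xi\rangle>A(\|\xi\|^2)\},\qquad A\text{ affine},\tag{9}$$
that contains fewer than $K$ distractors. The profile prescribes only the values $u=\|\xi_j\|^2$, and the target has $u=1$.

We work in a subspace $\mathbb R^D\subset q^\perp$, and replace $\theta$ by its projection there. Unused distractors receive one further orthogonal direction.

Take a shell or pair attaining $\mathcal E^\star$. Replace each log-size $\ell_i$, including $\ell_0=\log(n_0/K)$, by $\max\{0,\ell_i-13\log\Lambda\}$. By Lemma 5, it suffices to prove $p\le Ce^{-\mathcal E}$ for these reduced values. We may assume that they do not all vanish. A shell with reduced value $\ell_i>0$ has $K\Lambda^{13}e^{\ell_i}$ members. Put $b_i=\sqrt{2\ell_i}$.

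Within a noncentral shell, $\rho$ varies by at most $\varepsilon$. Since $u-1=2e^\rho\sinh\rho$, both $u$ and $|u-1|$ vary by factors at most $e^{2\varepsilon}$. Consequently, replacing $u_1,u_2$ by other values from their shells changes $\tau$, $1-\tau$, $\beta_1$, and $\beta_2$ by factors $1+O(\varepsilon)$.

**The central shell.** Assign each vector of an $\ell_0$-code as the direction of $K$ central distractors. Choose the target direction uniformly in $\mathbb R^D$.

Some code vector has $\langle\theta,w\rangle\ge\|\theta\|b_0/\sqrt D$, and one of its $K$ memories lies outside (9). So $A(1)\ge\|\theta\|b_0/\sqrt D$, and (4) gives $p\le e^{-\ell_0}$.

With probability at least $1-ne^{-D/8}\ge1/2$, the target direction has inner product at most $1/2$ with every code vector. The target is then isolated, since $\sqrt{1-a^2}\ge\delta$. Conditioning on this event at most doubles $p$. In the remaining constructions, isolation is automatic.

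**The last regime of (1).** Here both $\ell_i$ are positive. Assign each vector of an $\ell_i$-code to $K$ distractors in shell $i$, and choose the target direction uniformly. As above, shell $i$ contains a value $u_i'$ with
$$A(u_i')\ge\sqrt{u_i'}\,\|\theta\|b_i/\sqrt D.$$
Affine interpolation gives
$$A(1)\ge(1-C\varepsilon)\|\theta\|(\beta_1b_1+\beta_2b_2)/\sqrt D.$$
Since $\mathcal E\le\Lambda$, inequality (4) yields $p\le Ce^{-\mathcal E}$.

**The first regime of (1).** Here $\ell_2>\ell_1$. Let $u_0$ be the smallest value of $u$ in shell 1. Choose *centers* $f$ forming an $\ell_1$-code in $\mathbb R^D$, or a single center if $\ell_1=0$. A memory with value $u$ attached to $f$ has
$$\xi=\sqrt{u_0}\,f+\sqrt{u-u_0}\,w,\qquad w\perp f,\quad\|w\|=1.$$

Attach to each center $K$ memories from shell 1, with arbitrary $w$. Also attach $K$ memories from shell 2 for each $w$ in an $(\ell_2-\ell_1)$-code in $f^\perp$. Shell 1 is large enough, by thickness when $\ell_1=0$. Shell 2 is large enough because we use at most $4K\Lambda^{12}e^{\ell_2}$ of its members. The target takes a uniform center and a uniform $w\perp f$.

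If $\theta=0$, interpolation gives $A(1)\ge0$ and the target is not returned. Otherwise rescale so that $\|\theta\|=\sqrt D$. Put $b=\sqrt{2(\ell_2-\ell_1)}$, $B=\sqrt\tau\,b$, and
$$\eta_f=\langle\theta,f\rangle,\qquad \sigma_f^2=\frac{D-\eta_f^2}{D-1},\qquad t_f=\frac{A(1)-\sqrt{u_0}\,\eta_f}{\sqrt{1-u_0}}.$$
Given $f$, the target lies in (9) exactly when $\sigma_f\eta>t_f$, for a variable $\eta$ satisfying (4).

Each group of $K$ distractors has a member outside (9). So, for each $f$, there are values $u_1',u_2'$ in the two shells with
$$A(u_1')-\sqrt{u_0}\,\eta_f\ge-\sigma_f\sqrt{D(u_1'-u_0)},\qquad A(u_2')-\sqrt{u_0}\,\eta_f\ge\sigma_fb\sqrt{u_2'-u_0}.$$
We have $u_1'-u_0\le2\varepsilon(1-u_0)$ and $(u_2'-u_0)/(1-u_0)=(1+O(\varepsilon))/\tau$. Interpolating at $u=1$ and using $\varepsilon D\le2/\Lambda$ gives
$$t_f\ge\sigma_f\big(B-C/\sqrt\Lambda\big).\tag{10}$$
Since $B\le\sqrt{2\Lambda}$, the conditional success probability is at most $Ce^{-B^2/2}$ for every center. This settles the case $\ell_1=0$.

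For $\ell_1>0$, we show that one search cannot serve many centers. Lemma 4 supplies a center with $\eta_f\in[b_1,b_1+1]$. Its $\sigma_f$ is $1+O(\Lambda^{-2})$. Applying (10) to that center shows that every center satisfies
$$t_f\ge B-C/\sqrt\Lambda+\sqrt{\tfrac{u_0}{1-u_0}}\,(b_1-\eta_f).$$
Also $\sigma_f^2\le1+C\Lambda^{-3}$ for every $f$. Exponential Markov with parameter $B$ gives
$$\mathbb P(\text{success}\mid f)\le C\exp\big(-B^2/2-\mu(b_1-\eta_f)\big),\qquad \mu=B\sqrt{\tfrac{u_0}{1-u_0}}.$$
The regime condition $\ell_1u_2\le\ell_2u_1$ implies
$$\mu^2\ge(1-C\varepsilon)\,\frac{2(\ell_2-\ell_1)u_1}{u_2-u_1}\ge(1-C\varepsilon)\,b_1^2.$$
Because $\varepsilon b_1|b_1-\eta_f|\le C$, our two conditional bounds combine to give
$$\mathbb P(\text{success}\mid f)\le Ce^{-B^2/2}\min\{1,e^{b_1(\eta_f-b_1)}\}.$$
Average over the centers using Lemma 4. The result is $p\le Ce^{-B^2/2-\ell_1}=Ce^{-\mathcal E}$.

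**The second regime of (1).** Replace $q$ by $-q$. This sends $u$ to $1/u$, exchanges the shells, and turns the second line of (1) into the first. This completes the proof of (8). □

### B.3 Proof for Theorem 2

**The procedure.** At stage $i\ge1$, divide the axis of values $\operatorname{artanh}V$ into dyadic cells. Their length is the largest power of two not exceeding $v_*^{-1/2}$. Keep the cells containing a score from $T$. Each has at most two children at the next stage.

Every beam after stage $0$ belongs to a cell and makes one proposal for each retained child cell. The root makes one proposal for each of the at most $C\Lambda^2$ stage-one cells.

Within a cell, use the potential and drift of B.1, with $a$ equal to the smallest score from $T$ in that cell. Make one change: if $\kappa=0$ is high, immediately declare the level blocked. Thus only $\kappa\ge0$ is searched.

**Success.** Fix an isolated $y\in T$. The beams in the cells containing $y$ form a splitting process. In these cells $-v_*^{-1/2}\le\rho_y\le0$, so $v\cosh\rho_y+\kappa\sinh\rho_y\le v+1$. Hence (★) holds, and one run returns $y$ with probability at least $1/(4eL)$. A union bound shows that $CL\Lambda$ runs suffice in expectation for all such $y$.

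**Population.** The new way of being blocked requires $K/2$ members of $T$ in $\mathcal C(v,0)$. For $\theta=W(s)$, this has probability at most $2(|T|/K)\bar\Phi(v/\sqrt s)$. Together with (5), it follows that each cell has at most $C\sqrt\Lambda\,\Xi$ beams in expectation. When $s\le16\Lambda$, there are at most $C\Lambda^2$ cells.

Now let $s>16\Lambda$. Every blocked level has a full cap $\mathcal C(v,0)$. Markov's inequality and the geometric sum used in B.1 bound a cell's expected population by
$$e^{2-s/2}+\frac CK\sum_j\mathbb E\,e^{\sqrt sZ/\cosh\rho_j-s/2}=e^{2-s/2}+\frac CK\sum_je^{-s\tanh^2(\rho_j)/2}.$$
Terms with $|\rho_j|\ge4\sqrt{\Lambda/s}$ are at most $e^{-4\Lambda}$. There are at most $n$ cells, so these terms and the terms $e^{2-s/2}$ contribute $O(1)$ in total.

Cells have length at least $1/(3\sqrt s)$. Only $O(\sqrt\Lambda)$ of them lie within $4\sqrt{\Lambda/s}$ of the lowest score in $T$ on this axis. For those cells, use the earlier bound. In all other cells, the remaining terms come from $j\in T$, and each such $j$ contributes to $O(\sqrt\Lambda)$ cells.

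Every stage therefore has at most $C\Lambda^3\Xi$ beams in expectation. Wald's identity gives the upper bound.

**Lower bound.** Theorem 1 ii) supplies the term $\max_y\Psi_y$. For the other term, choose all directions with pairwise inner products at most $1/2$. This is possible in $\mathbb R^D$ by (4). Every memory is then isolated, and returning $T$ takes at least $|T|/K$ searches. □

### B.4 Proof for Corollary 2

Making no search has loss one. Alternatively, run $\lceil2\Lambda\rceil$ independent copies of the procedure in Theorem 2, each truncated at twice its expected-cost bound. The miss probability is at most $e^{-\Lambda}\le c$. This proves the upper bound.

For the lower bound, use either the distribution in B.2 or the last corpus of B.3 with a uniform relevant index in $T$. In one of them, each fixed search succeeds with probability at most $p\le\Lambda^C/\Xi$, and the answers before success are fixed.

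Condition on the policy's randomness. If it makes at most $1/(2p)$ searches along the unsuccessful transcript, it misses with probability at least $1/2$. Otherwise it makes at least $1/(4p)$ searches in expectation. Its risk is therefore at least $\min\{1/2,c/(4p)\}$. □

### B.5 Proof for Proposition 1

Let $q=e_1$ and $z_y=ae_1+\sqrt{1-a^2}\,e_3$. Add $K$ copies of each of the four vectors
$$se_1\pm\sqrt{1-s^2}\,e_2,\qquad be_1\pm\sqrt{1-b^2}\,e_2.$$
The projection of $z_y$ on $\operatorname{span}(e_1,e_2)$ lies in the interior of their convex hull. Every nonzero search in that plane therefore ranks at least $K$ distractors strictly above $y$. By induction, all searches remain in the plane. □

### B.6 Proof for Theorem 3

Assume the initial search misses $y$. Write $x=\lambda q+\theta$ and $M(x)=\langle x,g(x)\rangle$. The procedure is the splitting process with drift $g(x)$ and potential
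$$F_i(\theta)=e^{M(x)-M(\lambda q)-s_i/2}.$$
Jensen's inequality gives $e^{M(x)}\le K^{-1}\sum_je^{\langle x,z_j\rangle}$. By Lemma 3 i), each stage has at most $K^{-1}e^{-M(\lambda q)}\sum_je^{\lambda V_j}$ beams in expectation.

Take $\nu=z_y$, $\nu_j=z_j$, and $U=e^{M(\lambda q)-\lambda V_y}\ge1$. Let $\mathcal H_i$ consist of the proposals that return $y$. If $y$ is not returned, then $\langle x,z_y\rangle\le M(x)$, which is the first safety condition. Every returned $j$ also satisfies
$$\langle\theta,z_j-z_y\rangle\ge-\lambda(V_j-V_y)\ge-\Lambda,$$
because $P_\lambda(y)\ge1/n$. On a typical tilted walk, Lemma 2 gives $s_i\|z_j-z_y\|^2\le20\Lambda$. By convexity, the centroid satisfies the second safety condition. At stage $L$, the same inequality contradicts isolation, so $y$ must be returned by then.

Lemma 3 ii) and Wald's identity bound the expected number of further searches by $4eL^2/(KP_\lambda(y))$.

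Finally, $H(P_\lambda)=\log\sum_je^{\lambda V_j}-\lambda\sum_jP_\lambda(j)V_j$. If $V_y$ is at least the softmax mean, then $1/P_\lambda(y)\le e^{H(P_\lambda)}\le n$. □
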